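\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\po}{\mathsf{po}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\mo}{\mathsf{mo}}
\newcommand{\hb}{\mathsf{hb}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\msg}{\mathsf{msg}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\anc}{\mathsf{anc}}
\newcommand{\org}{\mathsf{org}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\rd}{\mathsf{r}}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\Tid}{\mathsf{Tid}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Past}{\mathit{Past}}
\newcommand{\Fut}{\mathit{Fut}}
\newcommand{\st}{{\triangleright}}
\newcommand{\To}[1]{\xrightarrow{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\HAck}{\mathbf{F}_{\omega^\omega}}

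\title{On the Decidability of Verification under Release/Acquire\\ with Few Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State reachability for finite-state concurrent programs is undecidable under Release/Acquire. Conrado and Pavlogiannis recently showed that this holds without Read-Modify-Write (RMW) operations. Their reduction uses twenty memory locations, eight of which are written by more than one thread.

We determine exactly how many locations are needed. Reachability is undecidable for RMW-free programs with \emph{three} locations, six threads and sixteen values. It is decidable whenever at most \emph{two} locations are written by more than one thread, with no bound on the number of threads, of other locations, of RMWs, or of context switches. For programs with two locations in total, the problem is complete for the hyper-Ackermannian class $\HAck$.
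\end{abstract}

\section{Introduction}

Under Sequential Consistency, finitely many finite-state threads that share a finite memory form a finite-state system. Under weak memory they need not. A thread may read a value long after it has been overwritten, so even a few bits of shared memory can retain an unbounded history. Whether such programs can be verified automatically depends on how precisely they can retrieve that history.

Release/Acquire is the fragment of the C/C++ memory model in which all writes release and all reads acquire~\cite{Batty11,Lahav16}. Its basic verification problem, state reachability, was proved undecidable by Abdulla, Arora, Atig and Krishna~\cite{Abdulla19}, using Read-Modify-Write (RMW) operations. Conrado and Pavlogiannis~\cite{CP} removed the need for RMWs. They simulate a perfect channel by reads and writes, and combine four such channels to encode Post's Correspondence Problem. Call a location \emph{contended} if more than one thread may write to it. Their program has twelve threads and twenty locations, of which eight are contended.

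At the other end, a program with one location is sequentially consistent. With one \emph{contended} location, Release/Acquire coincides with Strong Release/Acquire, for which Lahav and Boker proved decidability~\cite{Lahav22}. Two contended locations already separate these two models, and they suffice for one perfect channel of~\cite{CP}. This leaves the question of how much shared memory undecidability requires.

\paragraph{Our contributions.}
We first strengthen the main theorem of~\cite{CP}.

\begin{theorem}\label{thm:undec}
State reachability under Release/Acquire is undecidable for RMW-free programs with three locations, six threads and sixteen values.
\end{theorem}

The reduction reuses the mechanism by which~\cite{CP} prevents a receiver from skipping messages. What is new is that channels can share their locations. We arrange three channels in a ring, one on each pair of locations, and let the same writes carry the data, the acknowledgments and the synchronization.

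Our second result shows that three is optimal, even if RMWs and any number of uncontended locations are allowed.

\begin{theorem}\label{thm:dec}
State reachability under Release/Acquire is decidable for finite-state programs with at most two contended locations. The programs may use RMWs and may have any finite number of threads, values and uncontended locations.
\end{theorem}

Thus the threshold for undecidability is three, whether one counts all locations or only the contended ones, and whether or not RMWs are available. Unlike the decidability result of~\cite{CP}, which bounds context switches and RMWs, Theorem~\ref{thm:dec} accounts for all executions of the program. Its proof also gives tight bounds when there are no further locations.

\begin{theorem}\label{thm:complexity}
State reachability under Release/Acquire is $\HAck$-complete for finite-state programs with two locations. The upper bound allows RMWs, and the lower bound holds for two RMW-free threads.
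\end{theorem}

The lower bound is the usual encoding of lossy channels~\cite{Atig10,Abdulla19}; our contribution there is the upper bound.

\section{Preliminaries}\label{sec:prelim}

For a relation $R$, we write $R^?$ and $R^+$ for its reflexive and its transitive closure, and $R^{-1}$ for its inverse. Composition is written $R;R'$, and $e\To{R}e'$ means $(e,e')\in R$. Subwords need not be contiguous.

\subsection{Concurrent Programs}

A \emph{program} $\Prog$ has a finite set $\Tid$ of threads and finite sets of locations and values. One value is designated as initial. Each thread is a finite labeled transition system with an initial and a final state. A label is a read $\rd(u,v)$, a write $\wt(u,v)$, or an RMW $\mathsf{rmw}(u,v,v')$, which reads the value $v$ from location $u$ and writes $v'$ to it. Reads and RMWs are called \emph{reading}, and writes and RMWs are called \emph{writing}. A location is \emph{contended} if at least two threads have a writing transition on it.

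\subsection{Release/Acquire Semantics}

\paragraph{Execution graphs.}
An \emph{execution graph} $G=\tuple{E,\po,\rf,\mo}$ has a finite set $E$ of labeled events. For each location $u$, it contains a write $\init_u$ of the initial value, which belongs to no thread. Every other event belongs to a thread, and $\po$ is a union of strict total orders, one on the events of each thread. The relation $\rf$ connects to each reading event $e$ exactly one writing event $\src(e)\neq e$, which is on the same location and writes the value read by $e$. Finally, $\mo$ is a union of strict total orders $\mo_u$, one on the writing events of each location $u$, with $\init_u$ least. We write $w<w'$ for $w\To{\mo}w'$, and use $\le$, ``least'' and ``greatest'' accordingly.

The graphs of~\cite{CP} have no initial writes. This is the special case in which no transition reads the initial value. Our reductions never read it, so all three theorems hold under both conventions.

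\paragraph{Consistency and reachability.}
Let $\hb=(\po\cup\rf)^+$. The graph $G$ is \emph{consistent} if the following relations are irreflexive: $\hb$, $\mo;\hb$ (write coherence), $\mo;\hb;\rf^{-1}$ (read coherence), and $\mo;\mo;\rf^{-1}$ (atomicity). A \emph{witness} for $\Prog$ is a consistent graph in which the labels of each thread, in $\po$ order, spell a path from its initial to its final state. \emph{State reachability} asks whether $\Prog$ has a witness.

We use the axioms in the following form. Let $\msg(e)=e$ if $e$ is writing, and $\msg(e)=\src(e)$ if $e$ is a read.

\begin{lemma}
An execution graph is consistent iff the following hold.
\begin{itemize}[nosep,leftmargin=3em]
\item[\textup{(H)}] $\hb$ is irreflexive.
\item[\textup{(C)}] If $w$ is writing, $e$ is on the same location, and $w\To{\hb}e$, then $w\le\msg(e)$.
\item[\textup{(A)}] Every RMW reads from its immediate $\mo$-predecessor.
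\end{itemize}
\end{lemma}
\begin{proof}
Assume (H). For writing $e$, condition (C) is write coherence. For a read $e$, it is read coherence at $e$. Write coherence gives $\src(e)<e$ for each RMW $e$, and then (A) is equivalent to atomicity. Finally, (C) and (A) imply read coherence at an RMW $e$: if $w\To{\hb}e$ then $w<e$, so $w\le\src(e)$.
\end{proof}

In particular, $\mo$ agrees with $\po$ on the writing events of one thread on one location.

\section{Undecidability with Three Locations}\label{sec:undec}

This section proves Theorem~\ref{thm:undec}. After fixing the problem that we reduce from, we give an overview (Section~\ref{sec:overview}) and the reduction (Section~\ref{sec:reduction}). Soundness and completeness follow in Sections~\ref{sec:sound} and~\ref{sec:complete}.

\paragraph{Self-fed words.}
Let $\Gamma=\{\st,0,1\}$ and $\Gamma_\Box=\Gamma\cup\{\Box\}$, where $\Box$ is a blank. A word $(o_1,\iota_1)\cdots(o_n,\iota_n)$ over $\Gamma\times\Gamma_\Box$ has \emph{output} $o_1\cdots o_n$ and \emph{input} $\iota_1\cdots\iota_n$. It is \emph{well-formed} if its output is in $\st\{0,1\}^*$ and its input is in $\Box^*\st\{0,1\}^*$. A well-formed word is \emph{self-fed} if its input, with the blanks removed, is a prefix of its output. The next lemma is a variant of a result of Endrullis, Shallit and Smith~\cite[Theorem~2]{ESS17}.

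\begin{lemma}\label{lem:selffed}
It is undecidable whether a given finite automaton, accepting only well-formed words, accepts a self-fed word.
\end{lemma}
\begin{proof}
Take a Turing machine started on an empty tape. Write a configuration on a finite tape segment with one letter per cell, attaching the state to the scanned cell. Encode these letters and a separator $\#$ by distinct binary blocks of equal length, and let $[C]$ be the encoding of $C\#$. Consider the words with
\[
\text{output }\ \st\,[C_0][C_1]\cdots[C_k]
\qquad\text{and input }\ \Box^{|[C_0]|}\,\st\,[D_1]\cdots[D_k],
\]
where $C_0$ is initial, $C_k$ is halting, and each $D_i$ has the same length as $C_i$ and yields $C_i$ in one step. Since $[D_i]$ and $[C_i]$ occupy the same positions, these words form an effectively regular language. Such a word is self-fed iff $D_i=C_{i-1}$ for all $i$. Hence a self-fed one exists iff the machine halts.
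\end{proof}

\subsection{Proof Overview}\label{sec:overview}

We run the automaton of Lemma~\ref{lem:selffed} and return its output to it, without loss, after an arbitrary delay.

\paragraph{One channel.}
We use a symmetric form of the channel of~\cite{CP}. Two senders produce writes $a_1,a_2,\dots$ and $b_1,b_2,\dots$ on two different locations. They synchronize with a delay of one round, so that $a_k\To{\hb}b_{k+2}$ and $b_k\To{\hb}a_{k+2}$. Each of two receivers follows one of the sequences. Before reading a message, a receiver writes a \emph{marker} to the same location, and coherence places the marker $\mo$-before the message. A receiver that jumps from $a_k$ past $a_{k+1}$ becomes aware of $b_k$, and can no longer read the marker that its partner placed before $b_k$. Reading the partner's markers one round late therefore certifies that nothing was skipped.

\paragraph{Three channels on three locations.}
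We use locations $x_g$ and pairs of threads $p_g,q_g$, for $g\in\mathbb{Z}_3$. Pair $g$ sends to pair $g+1$ over $x_g$ and $x_{g+1}$. Pair $0$ runs the automaton, and the other two pairs forward what they receive. A write of $p_g$ is at once an outgoing message, a marker for the incoming channel, and a signal to $q_g$.

The danger is interference: a message also tells its receiver what the sender knows about the third location, and this could hide writes that are still needed there. The ring avoids this. If the delay around the ring is $N$, then each sending pair is level with its receiving pair on the two locations of their channel, and $N$ rounds \emph{behind} it on the third. Section~\ref{sec:complete} makes this precise.

\subsection{Formal Reduction}\label{sec:reduction}

Let $M_0$ be an automaton as in Lemma~\ref{lem:selffed}. Let $M_1$ and $M_2$ both accept $(\st,\st)\{(0,0),(1,1)\}^*$.

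Thread $p_g$ guesses, one letter at a time, a word $(o_1,\iota_1)\cdots(o_n,\iota_n)$ accepted by $M_g$. It executes rounds $1,\dots,n$ as in Figure~\ref{fig:code}, then a closing round $n+1$ consisting of line P3 alone, and then is in its final state. Thread $q_g$ independently guesses a nonempty word $\iota'_1\cdots\iota'_{n'}$ over $\Gamma_\Box$. It executes rounds $1,\dots,n'$, then a closing round $n'+1$ consisting of line Q4 alone, and then is in its final state.

\begin{figure}[t]
\centering
\begin{tabular}{llll}
\toprule
\multicolumn{3}{l}{Round $i$ of thread $p_g$} & Event\\
\midrule
P1 & & $\wt(x_g,\tuple{\mathsf A,\ i\bmod 2,\ o_i})$ & $a^g_i$\\
P2 & if $\iota_i\ne\Box$: & $\rd(x_g,\mathsf B)$ & \\
P3 & if $i>1$: & $\rd(x_{g-1},\tuple{\mathsf C,\ (i-1)\bmod 2,\ \iota_{i-1}})$ & \\
\midrule
\multicolumn{3}{l}{Round $i$ of thread $q_g$} & \\
\midrule
Q1 & & $\wt(x_{g+1},\mathsf B)$ & $b^g_i$\\
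Q2 & & $\wt(x_{g-1},\tuple{\mathsf C,\ i\bmod 2,\ \iota'_i})$ & $c^g_i$\\
Q3 & if $\iota'_i\ne\Box$: & $\rd(x_{g-1},\tuple{\mathsf A,\ *,\ \iota'_i})$ & \\
Q4 & if $i>1$: & $\rd(x_g,\tuple{\mathsf A,\ (i-1)\bmod 2,\ *})$ & \\
\bottomrule
\end{tabular}
\caption{The program $\Prog$. A field marked $*$ may hold any value.}
\label{fig:code}
\end{figure}

Each thread is finite-state: besides its line and a state of $M_g$, it stores the parity of $i$, whether $i=1$, and at most two guessed letters. There are six $\mathsf A$-values, one $\mathsf B$-value and eight $\mathsf C$-values. A separate initial value brings the total to sixteen.

On $x_g$, only $p_g$ writes $\mathsf A$-values, only $q_{g-1}$ writes $\mathsf B$, and only $q_{g+1}$ writes $\mathsf C$-values. So in pair $g$, lines P2 and Q3 read events of the form $b^{g-1}_j$ and $a^{g-1}_j$, respectively. Lines P3 and Q4 read events of the form $c^g_j$ and $a^g_j$.

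\subsection{Soundness}\label{sec:sound}

\begin{lemma}\label{lem:sound}
If $\Prog$ has a witness, then $M_0$ accepts a self-fed word.
\end{lemma}

Fix a witness. We first consider a single pair, and then a channel between two pairs.

\begin{lemma}\label{lem:lockstep}
In each pair $g$ we have $n=n'$. For $1\le i\le n$, lines \textup{P3} and \textup{Q4} of round $i+1$ read from $c^g_i$ and $a^g_i$, respectively, and $\iota_i=\iota'_i$. Moreover,
\begin{equation}\label{eq:ladder}
a^g_i\To{\hb}b^g_j\quad\text{and}\quad b^g_i\To{\hb}a^g_j\qquad\text{whenever } i+2\le j\le n.
\end{equation}
\end{lemma}
\begin{proof}
Line P3 is executed $n$ times. For consecutive executions $r,r'$ we have $\src(r)\To{\hb}r'$, so $\src(r)\le\src(r')$ by (C). The two sources differ in their parity fields. Hence these $n$ reads take their values from events $c^g_j$ with strictly increasing indices, and $n\le n'$. The same argument for Q4 gives $n'\le n$. Both index sequences are therefore $1,\dots,n$, and the values read in P3 give $\iota_i=\iota'_i$.

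For~\eqref{eq:ladder}, thread $q_g$ reads $a^g_i$ in round $i+1$, before it writes $b^g_j$. Likewise, $b^g_i\To{\po}c^g_i$, and $p_g$ reads $c^g_i$ in round $i+1$, before it writes $a^g_j$.
\end{proof}

\begin{lemma}[No skipping]\label{lem:noskip}
The input guessed by $p_g$, with the blanks removed, is a prefix of the output guessed by $p_{g-1}$.
\end{lemma}
\begin{proof}
Let $h=g-1$, and let the input consist of $d$ blanks followed by $m\geq 1$ other letters. For $1\le k\le m$, let Q3 and P2 of round $d+k$ of pair $g$ read from $a^h_{\varphi(k)}$ and $b^h_{\psi(k)}$, respectively. It suffices to prove $\varphi(k)=k$.

Each of these reads follows a write of its own thread to the same location. Thus (C) gives
\begin{equation}\label{eq:markers}
c^g_{d+k}<a^h_{\varphi(k)}\qquad\text{and}\qquad a^g_{d+k}<b^h_{\psi(k)}.
\end{equation}
For $k<m$ we have $a^h_{\varphi(k)}\To{\hb}c^g_{d+k+1}$, so $a^h_{\varphi(k)}<c^g_{d+k+1}<a^h_{\varphi(k+1)}$. In the same way, $b^h_{\psi(k)}<a^g_{d+k+1}<b^h_{\psi(k+1)}$. Hence $\varphi$ and $\psi$ are strictly increasing.

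We claim that, for $k<m$,
\begin{equation}\label{eq:step}
\varphi(k+1)\le\psi(k)+1\qquad\text{and}\qquad\psi(k+1)\le\varphi(k)+1.
\end{equation}
If the first inequality fails, then $b^h_{\psi(k)}\To{\hb}a^h_{\varphi(k+1)}$ by~\eqref{eq:ladder}. So $b^h_{\psi(k)}$ happens before Q3, and hence Q4, of round $d+k+1$. The latter reads $a^g_{d+k}$ by Lemma~\ref{lem:lockstep}. Now (C) gives $b^h_{\psi(k)}\le a^g_{d+k}$, contradicting~\eqref{eq:markers}. If the second inequality fails, then $a^h_{\varphi(k)}\To{\hb}b^h_{\psi(k+1)}$. So $a^h_{\varphi(k)}$ happens before P2, and hence P3, of round $d+k+1$. The latter reads $c^g_{d+k}$, and (C) again contradicts~\eqref{eq:markers}.

The first non-blank input letter is $\st$, which among the events $a^h_j$ only $a^h_1$ carries. Thus $\varphi(1)=1$, which settles the case $m=1$. If $m\ge2$, then $\psi(1)<\psi(2)\le 2$ by~\eqref{eq:step}, so $\psi(1)=1$. Strict monotonicity and~\eqref{eq:step} now give $\varphi(k)=\psi(k)=k$ by induction.
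\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
For $p_1$ and $p_2$, the input equals the output. Applying Lemma~\ref{lem:noskip} to all three pairs shows that the word guessed by $p_0$ is self-fed.
\end{proof}

\subsection{Completeness}\label{sec:complete}

\begin{lemma}\label{lem:complete}
If $M_0$ accepts a self-fed word, then $\Prog$ has a witness.
\end{lemma}
\begin{proof}
Let the word have output $o_1\cdots o_n$ and $N$ blanks in its input, so that $N<n$. Put $d_0=N$ and $d_1=d_2=0$.

\emph{Events and $\rf$.}
Thread $p_0$ guesses this word, threads $p_1$ and $p_2$ guess $(o_1,o_1)\cdots(o_{n-N},o_{n-N})$, and each $q_g$ guesses the input of $p_g$. In round $i$ of pair $g$, we let lines P2, Q3, P3 and Q4, when they are executed, read from
\[
b^{g-1}_{i-d_g},\qquad a^{g-1}_{i-d_g},\qquad c^g_{i-1},\qquad a^g_{i-1},
\]
respectively. These events exist and carry the required values. For Q3 in pair $0$, this is because the word is self-fed.

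Give rank $2i$ to the writes of round $i$ and rank $2i+1$ to its reads. Rank does not decrease along $\po$ and strictly increases along $\rf$, so (H) holds. Condition (A) is vacuous.

\emph{Timestamps and $\mo$.}
To an event $e$ in round $i$ of pair $g$ we assign the integer vector
\begin{equation}\label{eq:T}
T_e(x_{g-1})=3(i-d_g)+\lambda,\qquad T_e(x_g)=3i+\mu,\qquad T_e(x_{g+1})=3(i+d_{g+1})+\rho,
\end{equation}
where the \emph{offsets} $(\lambda,\mu,\rho)$ depend only on the line of $e$:
\[
\begin{array}{c|rrr|rrrr}
 & \text{P1}&\text{P2}&\text{P3}&\text{Q1}&\text{Q2}&\text{Q3}&\text{Q4}\\\hline
\lambda&-6&-5&-3&-2&0&1&1\\
\mu&1&2&2&-5&-5&-4&-2\\
\rho&-4&-2&-1&2&2&2&2
\end{array}
\]
The \emph{timestamp} of a non-initial write $w$ on $u$ is $T_w(u)$. On $x_g$, the writes $c^{g+1}_j$, $a^g_j$ and $b^{g-1}_j$ have timestamps congruent to $0$, $1$ and $2$ modulo $3$, each strictly increasing in $j$. So timestamps on one location are distinct. Let $\mo$ order writes by timestamp, with the initial write first. The initial writes are never read and lie on no $\hb$-edge.

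\emph{Monotonicity along $\po$.}
In each half of the table, the columns are componentwise non-decreasing from left to right. Passing to the next round adds $3$ to every component, and
\[
(-3,2,-1)\le(-6,1,-4)+(3,3,3),\qquad (1,-2,2)\le(-2,-5,2)+(3,3,3).
\]
Hence $T$ is componentwise non-decreasing along $\po$, also when lines are omitted.

\emph{Monotonicity along $\rf$.}
Consider a read in round $i$ of pair $g$. We express the vector of its source in the form~\eqref{eq:T} for the same $g$ and $i$. For a source in round $i-1$ of pair $g$, this subtracts $3$ from each offset. For a source in round $i-d_g$ of pair $g-1$, it turns $(\lambda,\mu,\rho)$ into $(\mu,\rho,\lambda-3N)$. The first two components are immediate from~\eqref{eq:T}. For the third, $x_{g-2}=x_{g+1}$ and $i-d_g-d_{g-1}=i+d_{g+1}-N$. We obtain the following, where the component of the location being read is underlined.
\[
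\begin{array}{cll}
\text{read}&\text{its offsets}&\text{offsets of its source}\\\hline
\text{P2}&(-5,\underline{2},-2)&(-5,\underline{2},-2-3N)\\
\text{Q3}&(\underline{1},-4,2)&(\underline{1},-4,-6-3N)\\
\text{P3}&(\underline{-3},2,-1)&(\underline{-3},-8,-1)\\
\text{Q4}&(1,\underline{-2},2)&(-9,\underline{-2},-7)
\end{array}
\]
In every row the source is componentwise at most the read, and the underlined components agree.

Thus $T$ is non-decreasing along $\hb$, and $T_e(u)=T_{\msg(e)}(u)$ for every non-initial event $e$ on $u$. If $w\To{\hb}e$ for a write $w$ and an event $e$ on $u$, then $T_w(u)\le T_{\msg(e)}(u)$, that is, $w\le\msg(e)$. This is (C).
\end{proof}

Lemmas~\ref{lem:selffed}, \ref{lem:sound} and~\ref{lem:complete} prove Theorem~\ref{thm:undec}.

\section{Decidability with Two Contended Locations}\label{sec:dec}

We now prove Theorems~\ref{thm:dec} and~\ref{thm:complexity}. RMWs are allowed throughout. We describe when a segment of a witness can be removed (Section~\ref{sec:reducible}), show that every sufficiently long witness has such a segment (Section~\ref{sec:small}), and sharpen the bound for two locations (Section~\ref{sec:complexity}).

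\paragraph{Views and schedules.}
In a consistent graph, the \emph{view} $V_e$ of an event $e$ maps each location $u$ to the greatest of $\init_u$ and the writing events $w$ on $u$ with $w\To{\hb^?}e$. Views are pointwise non-decreasing along $\hb$. By (C),
\begin{equation}\label{eq:view}
V_e(u)=\msg(e)\qquad\text{if $e$ is on $u$.}
\end{equation}
For a location $y$, a \emph{$y$-schedule} is an enumeration of the non-initial events that respects $\hb$ and respects $\mo_u$ for every $u\ne y$. The main step is the following.

\begin{proposition}\label{prop:sched}
Given a program and a location $y$, it is decidable whether the program has a witness that admits a $y$-schedule.
\end{proposition}

To apply it, we use the well-known fact that any single location can be regarded as sequentially consistent (cf.~\cite{Lahav16}).

\begin{lemma}\label{lem:clock}
For every consistent graph and location $x$, some enumeration of the non-initial events respects $\hb$ and $\mo_x$, and has each reading event on $x$ read from the last earlier writing event on $x$ (from $\init_x$ if there is none).
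\end{lemma}
\begin{proof}
Sort the events $e$ by $V_e(x)$, breaking ties by a fixed linear extension of $\hb$. This respects $\hb$, and it respects $\mo_x$ by~\eqref{eq:view}. Also by~\eqref{eq:view}, a read $r$ on $x$ comes before every writing event greater than $\src(r)$. For RMWs the claim follows from (A).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec} from Proposition~\ref{prop:sched}]
Let the contended locations be among $x$ and $y$. On every other location, $\mo$ agrees with $\po$ on the non-initial writing events. So Lemma~\ref{lem:clock} provides a $y$-schedule for every witness.
\end{proof}

\subsection{Reducible Witnesses}\label{sec:reducible}

Fix a witness $G$ with a $y$-schedule $e_1,\dots,e_n$. For each thread, fix a path from its initial to its final state that spells its events. A \emph{cut} is a number $k\in\{0,\dots,n\}$. Let $s_k$ be the tuple of thread states after $e_1,\dots,e_k$. Let $\Past_k$ consist of these events and the initial writes, and let $\Fut_k=\{e_{k+1},\dots,e_n\}$. No $\hb$-edge leads from $\Fut_k$ to $\Past_k$, and an $\mo$-edge can do so only on $y$.

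\paragraph{Objects and tags.}
The \emph{objects} of cut $k$ are the threads and the writing events in $\Past_k$. The view of a thread at cut $k$ is the view of its last event in $\Past_k$, or $u\mapsto\init_u$ if it has none. The views of all objects take values in $\Past_k$.

A writing event $m\in\Past_k$ on $y$ is \emph{open} at cut $k$ if no RMW in $\Past_k$ reads from it. On a location $u\ne y$, it is \emph{open} if it is the greatest writing event on $u$ in $\Past_k$. The \emph{tag} of $m$ at cut $k$ records its thread (or that it is initial), its location, the value it writes, and whether it is open. The tag of a thread is the thread itself. The set of possible tags is finite and depends only on the program.

Objects with the same tag are totally ordered by $\le$, where we put $t\le t$ for a thread $t$. Distinct writing events with the same tag belong to one thread and one location, so
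\begin{equation}\label{eq:mono}
\text{if $m\le m'$ have the same tag, then $V_m\le V_{m'}$ pointwise.}
\end{equation}

\paragraph{Summary graphs.}
We next record what $\Fut_k$ requires of the past. An \emph{import} is a reading event in $\Fut_k$, on a location other than $y$, whose source is in $\Past_k$. For $f\in\Fut_k$ on $y$, its \emph{anchor} $\anc(f)$ is the greatest writing event $m\in\Past_k$ with $m\le\msg(f)$. It exists because of $\init_y$. If $f$ reads from $\Past_k$, then $\anc(f)=\src(f)$; for an RMW this uses (A).

The \emph{nodes} of cut $k$ are the threads, the imports and the anchors. Each node $\nu$ has an \emph{origin} $\org(\nu)$, which is an object, and a set of \emph{entry events} in $\Fut_k$:
\begin{center}
\begin{tabular}{lll}
\toprule
node & origin & entry events\\
\midrule
thread $t$ & $t$ & the events of $t$ in $\Fut_k$\\
import $r$ & $\src(r)$ & $r$ itself\\
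anchor $a$ & $a$ & the events in $\Fut_k$ that read from $a$\\
\bottomrule
\end{tabular}
\end{center}
The tag of a node is the tag of its origin at cut $k$. A node \emph{feeds} $f\in\Fut_k$ if $f'\To{\hb^?}f$ for one of its entry events $f'$. The \emph{summary graph} $H_k$ has these tagged nodes, and edges of three kinds:
\begin{itemize}[nosep]
\item $\nu\To{\circ}r$ if $\nu$ feeds the import $r$;
\item $\nu\To{\le}a$ if $\nu$ feeds an event on $y$ with anchor $a$;
\item $a\To{<}a'$ if $a$ and $a'$ are anchors with $a<a'$.
\end{itemize}
The graph may have cycles. Each event in $\Fut_k$ contributes at most one import or anchor, so $H_k$ has at most $|\Tid|+n-k$ nodes.

A \emph{solution of $H_j$ at cut $i$} is a map $\sigma$ that sends each node of $H_j$ to an object of cut $i$ with the same tag, such that for every edge $\nu\to\nu'$,
\begin{equation}\label{eq:sol}
V_{\sigma(\nu)}(u)\le\sigma(\nu'),\qquad\text{where $u$ is the location of $\nu'$,}
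\end{equation}
with strict inequality if the edge has kind $<$. Here tags of nodes are taken at cut $j$, while tags and views of objects are taken at cut $i$. By~\eqref{eq:view}, the $<$-edges say exactly that $\sigma$ is strictly increasing on anchors.

\begin{lemma}\label{lem:origin}
The map $\org$ is a solution of $H_k$ at cut $k$.
\end{lemma}
\begin{proof}
The $<$-edges are satisfied by definition. Suppose that $\nu$ feeds an event $f$ on $u$. Then $V_{\org(\nu)}(u)\le V_f(u)=\msg(f)$, and the left-hand side lies in $\Past_k$. The greatest writing event in $\Past_k$ that is at most $\msg(f)$ is $\anc(f)$ if $u=y$. It is $\src(f)$ if $f$ is an import, using (A) for an RMW. This gives~\eqref{eq:sol} for the other two kinds of edges.
\end{proof}

\begin{lemma}\label{lem:splice}
Suppose that $i<j$, that $s_i=s_j$, and that $H_j$ has a solution $\sigma$ at cut $i$. Then there is a witness with fewer events than $G$ that admits a $y$-schedule.
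\end{lemma}
\begin{proof}
Nodes and anchors refer to cut $j$. The \emph{block} of an anchor $a$ is the set of writing events in $\Fut_j$ with anchor $a$. It is a possibly empty interval of $\mo_y$ that immediately follows $a$.

We define a graph $G'$ on $\Past_i\cup\Fut_j$, and mark its relations by primes.
\begin{itemize}[nosep]
\item Program order is inherited from $G$.
\item Each import $r$ reads from $\sigma(r)$. Each event in $\Fut_j$ that read from an anchor $a$ now reads from $\sigma(a)$. All other sources are unchanged.
\item On $u\neq y$, the order $\mo'_u$ is inherited from $G$, so it puts $\Past_i$ before $\Fut_j$.
\item The order $\mo'_y$ is obtained from $\mo_y$ on $\Past_i$ by inserting the block of each anchor $a$, in its original order, immediately after $\sigma(a)$.
\end{itemize}
Locations and values match along $\rf'$ because $\sigma$ preserves tags. Every thread reaches its final state because $s_i=s_j$. Since $\sigma$ is strictly increasing on anchors, $\mo'$ is well defined and agrees with $\mo$ on $\Fut_j$, as it does on $\Past_i$. The enumeration $e_1,\dots,e_i,e_{j+1},\dots,e_n$ respects $\po'$, $\rf'$ and $\mo'_u$ for $u\ne y$. So it is a $y$-schedule, and (H) holds.

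\emph{Condition \textup{(A)}.}
Let $f$ be an RMW of $G'$. Below, $\src(f)$ is its source in $G$.
\begin{enumerate}[nosep]
\item Let $f\in\Past_i$. Only a block could separate $f$ from $\src(f)$, so assume that $f$ is on $y$. Then $\src(f)$ is not open at cut $i$. An anchor $a$ with a nonempty block is open at cut $j$ by (A), since its immediate successor lies in $\Fut_j$. Hence $\sigma(a)$ is open at cut $i$, and differs from $\src(f)$.
\item Let $f,\src(f)\in\Fut_j$. They remain adjacent; on $y$, this is because they lie in the same block.
\item Let $f\in\Fut_j$ be on $y$, with $a=\src(f)\in\Past_j$. Then $f$ is first in the block of $a$, so it immediately follows its new source $\sigma(a)$.
\item Let $f$ be an import on $u$. Then $f$ is the least writing event on $u$ in $\Fut_j$, and $\src(f)$ is open at cut $j$. So $\sigma(f)$ is open at cut $i$, and immediately precedes $f$ in $\mo'$.
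\end{enumerate}

\emph{Condition \textup{(C)}.}
Let $w\To{\hb'}e$, with $w$ writing and both events on $u$. If $e\in\Past_i$, the whole path lies in $\Past_i$, where nothing has changed.

Suppose that $w,e\in\Fut_j$. The path lies in $\Fut_j$ and is a path of $G$, so $w\le\msg(e)$. If $\msg(e)\in\Fut_j$, this inequality is preserved. Otherwise $e$ is a read with $w<\src(e)\in\Past_j$, which forces $u=y$. Then $\anc(w)<\src(e)=\anc(e)$. So the block of $\anc(w)$, which contains $w$, is inserted before $\sigma(\anc(e))=\msg'(e)$.

Finally, suppose that $w\in\Past_i$ and $e\in\Fut_j$. The path leaves $\Past_i$ either by a $\po'$-edge of a thread $\nu$, or by an $\rf'$-edge from $\sigma(\nu)$ to an entry event of an import or anchor $\nu$. In both cases $\nu$ feeds $e$, and $w\le V_{\sigma(\nu)}(u)$.
\begin{enumerate}[nosep]
\item If $u=y$, the edge $\nu\To{\le}\anc(e)$ gives $w\le\sigma(\anc(e))$. This suffices, since $\msg'(e)$ either equals $\sigma(\anc(e))$ or lies in the block inserted after it.
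\item If $u\ne y$ and $\msg(e)\in\Fut_j$, then $w$ precedes $\msg'(e)=\msg(e)$ by the definition of $\mo'$.
\item Otherwise $e$ is a read and an import, and the edge $\nu\To{\circ}e$ gives $w\le\sigma(e)=\msg'(e)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{A Small Model Property}\label{sec:small}

We show that the solvability of a summary graph depends only on its walks, and that walks can be compared by a well-quasi-order.

\paragraph{Patterns.}
A \emph{pattern} is a word $\tau_0\kappa_1\tau_1\cdots\kappa_h\tau_h$, with $h\geq0$, that alternates tags $\tau_l$ and kinds $\kappa_l\in\{\circ,\le,<\}$. For $l\ge1$, we require $\tau_l$ to be a tag of a writing event, whose location is $y$ iff $\kappa_l\ne\circ$. Each walk in a summary graph $H$ spells a pattern. Let $L(H)$ be the set of these patterns, including those of walks with no edges.

Position $l$ is a \emph{head} if $l=0$ or $\kappa_l\ne\circ$. A \emph{segment} consists of a head and all subsequent positions before the next head. A \emph{realization} of the pattern at cut $i$ is a sequence $m_0,\dots,m_h$ of objects of cut $i$, with tags $\tau_0,\dots,\tau_h$, such that
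\begin{equation}\label{eq:real}
V_{m_l}(u)\le m_{l'}\qquad\text{whenever $l<l'$ and no head lies strictly between $l$ and $l'$.}
\end{equation}
Here $u$ is the location of $m_{l'}$, and the inequality must be strict if $\kappa_{l'}$ is $<$.

\begin{lemma}\label{lem:walks}
$H_j$ has a solution at cut $i$ iff every pattern in $L(H_j)$ has a realization at cut $i$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a solution and $\nu_0,\dots,\nu_h$ a walk. For $l,l'$ as in~\eqref{eq:real}, we claim that $H_j$ has an edge $\nu_l\to\nu_{l'}$ of kind $\kappa_{l'}$. This is clear if $l'=l+1$. Otherwise the intermediate nodes are imports. Then $\kappa_{l'}$ is not $<$, because $<$-edges start at anchors. A node that feeds an import also feeds everything that the import feeds, and the claim follows. Hence $\sigma(\nu_0),\dots,\sigma(\nu_h)$ is a realization.

Conversely, suppose that all these patterns are realizable. For a walk $W$, let $\tp(W)$ be the greatest object that occurs first in a realization of its pattern. Define
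\[
\sigma(\nu)=\min\{\tp(W) : W\text{ is a walk starting at }\nu\}.
\]
Both extrema are taken over nonempty finite sets of objects with one tag, so they exist, and $\sigma$ preserves tags.

Consider an edge $\nu\to\nu'$, and let $u$ be the location of $\nu'$. Choose a walk $W'$ from $\nu'$ with $\tp(W')=\sigma(\nu')$, and prepend the edge to obtain a walk $W$. Take a realization $m_0,m_1,\dots$ of the pattern of $W$ with $m_0=\tp(W)\ge\sigma(\nu)$. Dropping $m_0$ leaves a realization for $W'$, so $m_1\le\sigma(\nu')$. By~\eqref{eq:mono} and~\eqref{eq:real},
\[
V_{\sigma(\nu)}(u)\le V_{m_0}(u)\le m_1\le\sigma(\nu'),
\]
and the middle inequality is strict if the edge has kind $<$. So $\sigma$ is a solution.
\end{proof}

Write $\pi\sqsubseteq\pi'$ if $\pi$ is obtained from $\pi'$ by deleting some non-head positions and some entire segments other than the first. Deleting position $l$ removes both $\kappa_l$ and $\tau_l$.

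\begin{lemma}\label{lem:down}
If $\pi\sqsubseteq\pi'$ and $\pi'$ has a realization at cut $i$, then so does $\pi$.
\end{lemma}
\begin{proof}
It suffices to treat one deletion, which we also apply to the realization. Deleting a non-head position or the last segment creates no new instance of~\eqref{eq:real}. Suppose that we delete an inner segment, whose head is realized by $m$. The new instances relate an object $m'$ of the preceding segment to the head $m''$ of the following one. Both $m$ and $m''$ are on $y$, so
\[
V_{m'}(y)\le m=V_m(y)\le m''.
\]
The last inequality is strict if the kind in front of $m''$ is $<$.
\end{proof}

This lemma is where it matters that only one location is exempt from the schedule. If $m$ and $m''$ were on different locations, the two inequalities would not compose.

\paragraph{Comparing summaries.}
A \emph{summary} is a pair $(s,H)$, where $s$ is a tuple of thread states and $H$ is any finite graph, with tagged nodes and edges of the three kinds, whose walks spell patterns. Put $(s,H)\preceq(s',H')$ if $s=s'$ and for every $\pi\in L(H)$ there is $\pi'\in L(H')$ with $\pi\sqsubseteq\pi'$. A sequence in a quasi-order is \emph{bad} if no element is below or equal to a later one. A \emph{well-quasi-order} is a quasi-order with no infinite bad sequence.

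Since $L(H)$ may be infinite, we use the following classical facts on better-quasi-orders (bqos)~\cite{NW65,NW68}; see also~\cite{Marcone94}. Every finite quasi-order is a bqo, and every bqo is a well-quasi-order. Subsets and finite products of bqos are bqos. If $Q$ is a bqo, then so is $Q^*$ under Higman's embedding order. So is the powerset of $Q$, where $X$ is below $Y$ if each element of $X$ is below or equal to some element of $Y$.

\begin{lemma}\label{lem:wqo}
For a given program, $\preceq$ is a decidable well-quasi-order.
\end{lemma}
\begin{proof}
View a segment as the label of its head, taken from a finite set ordered by equality, together with a word of tags under the subword order. Segments then form a bqo $Q$. A pattern is a first segment followed by a word of segments, and $\sqsubseteq$ is the order induced by $Q\times Q^*$. Hence patterns, sets of patterns, and summaries are all bqos.

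The language $L(H)$ is effectively regular. So is the set of patterns below some member of $L(H')$, since a finite transducer can perform the deletions. Thus $\preceq$ reduces to inclusion of regular languages.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sched}]
Call a sequence $S_0,S_1,\dots$ of summaries \emph{controlled} if the graph of $S_l$ has at most $|\Tid|+l$ nodes for every $l$. Taking graphs up to isomorphism, the finite controlled bad sequences form a finitely branching tree. By Lemma~\ref{lem:wqo}, this tree can be generated effectively and has no infinite branch. By K\H{o}nig's lemma it is finite, so we can compute the greatest length $B$ of such a sequence.

Let $G$ have the fewest events among the witnesses that admit a $y$-schedule. The sequence
\[
(s_n,H_n),\ (s_{n-1},H_{n-1}),\ \dots,\ (s_0,H_0)
\]
is controlled. Suppose that it is not bad, so that $(s_j,H_j)\preceq(s_i,H_i)$ for some $i<j$. By Lemmas~\ref{lem:origin} and~\ref{lem:walks}, every pattern in $L(H_i)$ is realizable at cut $i$. By Lemma~\ref{lem:down}, so is every pattern in $L(H_j)$. Lemma~\ref{lem:walks} then gives a solution of $H_j$ at cut $i$, and Lemma~\ref{lem:splice} contradicts the choice of $G$.

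Hence $n<B$, and it suffices to inspect all execution graphs with fewer than $B$ non-initial events.
\end{proof}

\subsection{Complexity with Two Locations}\label{sec:complexity}

Let $F_{\omega^\omega}$ be the fast-growing function of level $\omega^\omega$. The class $\HAck$ consists of the problems solvable in time $F_{\omega^\omega}(f(n))$ for some multiply-recursive $f$. It is unaffected by an elementary overhead in the running time~\cite{Schmitz16}. We use two known results.
\begin{enumerate}[label=(\roman*),nosep]
\item There is a primitive-recursive $f$ such that every sequence $W_0,W_1,\dots$ of words over $p$ letters that is bad for the subword order and satisfies $|W_l|\le l+1$ has length at most $F_{\omega^\omega}(f(p))$~\cite{SS11,Schmitz16}.
\item Control-state reachability for finite automata with one lossy FIFO channel is $\HAck$-hard~\cite{CS08,Schmitz16}.
\end{enumerate}

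\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\emph{Upper bound.}
Let the locations be $x$ and $y$. Take a witness with the fewest events, with the $y$-schedule given by Lemma~\ref{lem:clock} for $x$. Let $z_k$ be the greatest writing event on $x$ in $\Past_k$. By that lemma, every import of cut $k$ reads from $z_k$.

Define a word $U_k$ as follows. Its first letter, from a separate alphabet, records $s_k$ and the tag of $z_k$. It then has one letter for each anchor $a$, in $\mo$ order. This letter records the tag of $a$, the set of threads with a $\le$-edge to $a$, and whether some import has a $\le$-edge to $a$. The alphabet is at most exponential in the size of the program, and $|U_k|\le n-k+1$.

Suppose that $U_j$ is a subword of $U_i$ for some $i<j$. Then the first letters agree, so $s_i=s_j$. Let $\sigma$ fix the threads, send every import to $z_i$, and map anchors according to the subword embedding. It preserves tags, and we check~\eqref{eq:sol} for each edge of $H_j$.
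\begin{itemize}[nosep]
\item The $\circ$-edges are satisfied because $z_i$ is greatest on $x$ in $\Past_i$.
\item The $<$-edges are satisfied because the embedding is strictly increasing.
\item For an edge $a\To{\le}a'$ between anchors, Lemma~\ref{lem:origin} at cut $j$ gives $a\le a'$. Hence $V_{\sigma(a)}(y)=\sigma(a)\le\sigma(a')$.
\item For an edge $\nu\To{\le}a$ from a thread or an import, the letter of $\sigma(a)$ shows that $H_i$ has a $\le$-edge to $\sigma(a)$ from a node with origin $\sigma(\nu)$. Lemma~\ref{lem:origin} at cut $i$ gives the inequality.
\end{itemize}
So $\sigma$ is a solution, and Lemma~\ref{lem:splice} contradicts minimality. Thus $U_n,\dots,U_0$ is bad, and (i) bounds $n$. Exhaustive search up to this bound puts the problem in $\HAck$.

\emph{Lower bound.}
We reduce from (ii). Let $\#$ be a fresh value, and let the initial value be another one. Thread $t$ runs the automaton, with the target as its final state. It sends a letter $v$ by $\wt(x,v)\,\wt(x,\#)$ and receives it by $\rd(y,v)\,\rd(y,\#)$. Thread $t'$ executes any number of sequences $\rd(x,v)\,\rd(x,\#)\,\wt(y,v)\,\wt(y,\#)$, choosing $v$ anew each time.

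In a witness, consecutive reads of a thread have different values, so their sources strictly increase by (C). Following $\rf$ back through $t'$ therefore matches the receives of $t$, injectively and in order, with sends of the same letters. Each send precedes its receive by (H). Losing the unmatched messages gives a run of the channel system.

Conversely, given such a run, let $t'$ copy exactly the messages that are eventually received, each right after it is sent. Let each receive read the copy of its message, and let $\mo$ follow $\po$. This interleaving respects $\hb$, which gives (H), and (C) for writes. Every $\hb$-path from one thread to the other enters the latter through one of its reads, and these reads have increasing sources. This gives (C) for reads.
\end{proof}

\section{Related Work}

The closest work is that of Conrado and Pavlogiannis~\cite{CP}, which builds on the undecidability proof with RMWs of~\cite{Abdulla19}. The use of $\mo$-edges as acknowledgments, with two senders and two receivers, is theirs, and Lemma~\ref{lem:noskip} adapts their argument. They also obtain decidability under bounded context switches and RMWs by removing segments from a witness. Their summaries range over a finite set, whereas ours are unbounded and are compared by a well-quasi-order.

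Strong, Weak and Localized Release/Acquire have decidable reachability~\cite{Lahav22,Singh24}. These proofs use \emph{potentials}, which are sets of lists of future reads, labeled by their writers and ordered as subwords. A single segment of our patterns plays the role of such a list, and the use of writer identities in~\eqref{eq:mono} comes from that work. Anchors and sequences of segments handle what Strong Release/Acquire forbids, namely writes inserted $\mo$-before earlier ones. When $y$ is unused, Proposition~\ref{prop:sched} specializes to the decidability of Strong Release/Acquire. The extremal choice in Lemma~\ref{lem:walks} is in the spirit of max-closed constraints~\cite{JC95}.

The number of locations has also been studied for the Relaxed model, where reachability is undecidable with two threads and two locations~\cite[Theorem~7.1]{CSAP26}. By our results, the threshold for Release/Acquire is exactly one higher.

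\section{Conclusion}

Three locations make reachability under Release/Acquire undecidable, using reads and writes alone. Two contended locations do not, even with RMWs and arbitrarily many single-writer locations. We have not shown that six threads or sixteen values are necessary in Theorem~\ref{thm:undec}; in particular, we leave open the case of three Boolean locations. We also leave open the exact complexity for two contended locations when uncontended ones are present.

\end{document}
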